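# The Price of Consistency in Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast Generalized Variational Inference (GVI) can contract if it has to remain consistent under moment conditions on the loss. Observations are i.i.d., the parameter lies in $\mathbb R^d$, and losses are continuous, satisfy a Wald-type condition at infinity and have $p$-th moments of polynomial growth. For $p=1$, no choice of divergence, prior, variational family and learning rate is consistent for all such losses. For $p>1$, a fixed regularizer can be consistent for all of them, but it then slows down inference even in the normal location model. The best rate for the root mean squared posterior radius is
$$n^{-(p-1)/(2(p-1)+d)}.$$
The lower bound holds at almost every parameter value, and an $\alpha$-divergence attains it. If the regularizer may depend on $n$, the parametric rate becomes possible exactly when $p\ge 1+d/2$, and a variance floor achieves it. Assuming $s<d/p$ Sobolev derivatives of the loss replaces $d$ by $d-sp$ throughout.

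## 1. Introduction

Bayes' rule can be written as an optimization problem: the posterior minimizes an expected loss plus a Kullback–Leibler (KL) penalty. Changing the loss gives generalized Bayesian posteriors (Bissiri et al., 2016). Changing the penalty and the feasible set as well gives GVI (Knoblauch et al., 2022).

For the KL penalty, the asymptotic theory is extensive. It covers variational approximations (Wang and Blei, 2019; Zhang and Gao, 2020; Nguyen et al., 2026) and general losses (Grünwald and Mehta, 2020; Miller, 2021; Syring and Martin, 2023). For other penalties, Knoblauch (2019) states that consistency follows from little more than integrability of the loss and a pointwise law of large numbers. That paper ends by suggesting that the divergence governs both contraction speed and robustness. Mildner et al. (2025) obtain rates for bounded divergences, assuming that the empirical loss separates the optimum uniformly. Westerhout and Nguyen (2026) solve unrestricted GVI problems explicitly and list concentration among the remaining questions.

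The closest work concerns heavy tails. Building on Bégin et al. (2016), Alquier and Guedj (2018) show that power divergences give risk bounds under moment conditions, at rates that worsen with the dimension. Alquier (2021) finds a similar deterioration for online regret and records the question of whether it can be avoided. Those results are upper bounds for particular divergences.

The current paper proves lower bounds over *all* regularizers, together with matching upper bounds, for contraction under i.i.d. sampling. Under first moments, every regularizer fails. In particular, Corollary 1 of Knoblauch (2019) is false for every divergence that it covers. Under higher moments, consistency can be restored, and its cost in regular problems is an explicit power of $n$.

Section 2 fixes the framework and outlines the argument. Sections 3 and 4 give the assumptions and main results, and Section 5 applies them to the divergences studied by Knoblauch (2019). Complete proofs are in the Appendix.

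## 2. Generalized Variational Inference

### 2.1 Methods and posteriors

Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$. A *problem* is a pair $(\ell,\mu)$, where the loss $\ell(\theta,x)$ is jointly measurable and, for each $x$, continuous and bounded below in $\theta\in\mathbb R^d$. Write
$$L(\theta)=\mathbb E\,\ell(\theta,X),\qquad L_n(\theta)=\frac1n\sum_{i\le n}\ell(\theta,X_i).$$

**Definition 1 (Method).** A *method* is a sequence of maps $R_n:\mathcal P(\mathbb R^d)\to[0,\infty]$ such that $R_n(q^\circ)=O(n)$ for some $q^\circ$ with a finite second moment. It is *fixed* if $R_n=R$ for all $n$. Its posterior $q_n$ is any measurable choice satisfying
$$G_n(q_n)\le\inf_q G_n(q)+1,\qquad G_n(q)=n\int L_n\,dq+R_n(q).$$

A divergence $D$, prior $\pi$ and variational family $\mathcal Q$ give the fixed method with $R=D(\cdot\|\pi)$ on $\mathcal Q$ and $R=\infty$ elsewhere. General methods let all three, and a learning rate, depend on $n$. No convexity or continuity is required. The tolerance of one avoids questions of attainment, and the results hold for every choice of $q_n$, including exact minimizers.

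Let $\theta^*$ minimize $L$, and let $B(m,r)$ denote a closed ball. A method is *consistent* on a class of problems if, in each of them, $q_n(B(\theta^*,\epsilon))\to1$ in probability for every $\epsilon>0$. It is *strongly consistent* if this holds almost surely. Contraction is measured by
$$\rho_n=\Big(\int|\theta-\theta^*|^2\,dq_n\Big)^{1/2}.$$

### 2.2 The argument in outline

The lower bounds rest on two observations.

1. If a method can concentrate on many different small balls at cost $O(n)$, then one rare observation can pull its posterior into one of them. With many balls, each is hit so seldom that the loss keeps its moments. Consistency therefore limits the number of cheap balls.
2. A posterior that contracts quickly reveals that small balls around $\theta^*$ are cheap. For a fixed method they must be cheap already at a much smaller sample size, which explains why fixed methods are slower.

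The first step follows the tradition of Bahadur (1958) and Grünwald and Langford (2007), where one of many bad parameters fits by chance. The second uses a form of the "be the leader" comparison (Kalai and Vempala, 2005). Exceptional null sets play the same role as in Le Cam (1953) and Rissanen (1984).

## 3. Assumptions

Throughout, $p\ge1$ and $s\ge0$ satisfy $sp<d$, and
$$\beta=p-1,\qquad d_s=d-sp.$$
The first assumption describes the problems on which consistency is demanded.

**Assumption 1 (The class $\mathcal L_{p,s}$).**

1. $L$ is continuous with a unique minimizer $\theta^*$. For some $\Lambda$, the variable $\inf_{|\theta|>\Lambda}\ell(\theta,X)$ is integrable with mean greater than $L(\theta^*)$.
2. For some $C$ and all $\theta$, $\mathbb E|\ell(\theta,X)|^p\le C(1+|\theta|)^C$.
3. For every ball $B$, $\mathbb E\|\ell(\cdot,X)\|^p_{W^{s,p}(B)}<\infty$.

**Remark 1.** Here $W^{s,p}$ is the Sobolev space, with the Slobodeckij norm for non-integer $s$. For $s=0$, the third condition follows from the second. For $sp>d$, it would give a locally integrable envelope, and the argument of Wald (1949) would apply. The range $sp<d$ is the one in which the regularizer has work to do.

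The lower bounds need only a small subclass.

**Definition 2 (Spiked location problems).** Let $X=(Y,J)$, with $Y\sim N(\theta^*,I)$ and $J$ an independent label from a countable set. Let
$$\ell(\theta,(y,j))=\tfrac12|\theta-y|^2+b_j(\theta),$$
where the $b_j$ are smooth, are supported in a common ball not containing $\theta^*$, and satisfy $\mathbb E\,b_J(\theta)=0$. The class $\mathcal S_{p,s}$ consists of the problems of this form that lie in $\mathcal L_{p,s}$. It includes the normal location model, for which $b\equiv0$.

**Remark 2.** These losses are negative log-likelihoods of misspecified models, up to a constant. Give label $j$ a reference mass $\nu_j>0$ with $\sum_j\nu_je^{\|b_j\|_\infty}\le1/2$, and density $e^{-b_j(\theta)}$. Then assign the remaining probability to an extra label that $\mu$ never produces.

The second assumption describes the easy problems on which speed is measured. Write $\mathcal E=L-L(\theta^*)$, $\mathcal E(q)=\int\mathcal E\,dq$ and $\Delta_n=n\{L_n-L_n(\theta^*)\}$.

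**Assumption 2 (Regular problems).** There are $c,C>0$ with $c|\theta-\theta^*|^2\le\mathcal E(\theta)\le C|\theta-\theta^*|^2$ for all $\theta$. For each $\eta\in(0,1)$ there are variables $Z_n=O_P(1)$, with values in $[0,\infty]$, such that
$$|\Delta_n(\theta)-n\mathcal E(\theta)|\le\eta\, n\mathcal E(\theta)+Z_n\qquad\text{for all }\theta.$$

**Remark 3.** The normal location model is regular, with $Z_n=n|\bar Y_n-\theta^*|^2/(2\eta)$. So is least squares regression with a finite, nonsingular design second moment and a square-integrable score.

## 4. Main Results

**Theorem 1 (First moments never suffice).** *For $0\le s<d$, no method is consistent on $\mathcal S_{1,s}$.*

*Proof sketch.* Consistency in the location model makes all balls of a given radius cheap. Under first moments, too few of them are allowed to be cheap once the radius is small. See Appendix A.2. ∎

**Remark 4.** With a normal prior, spiked location problems satisfy Assumptions 1 and 5 of Knoblauch (2019). Assumptions 2–4 there do not involve the loss. Theorem 1 therefore contradicts Corollary 1 of that paper for every admissible divergence. The gap lies in its Lemma 5, which passes from $e_n(q_n)\le e_n(\bar q_n)$ to the same inequality between absolute values.

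For the positive results, let $\pi=N(0,I)$ and let $\mathcal Q_{\rm MFN}$ be the family of normals $N(m,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$. The $\alpha$-divergence is
$$D_\alpha(q\|\pi)=\frac{\int q^\alpha\pi^{1-\alpha}-1}{\alpha(\alpha-1)}.$$

**Theorem 2 (Optimal rate for fixed methods).** *Let $p>1$ and $a=\beta/(2\beta+d_s)$.*

*(a) Suppose that a fixed method is consistent on $\mathcal S_{p,s}$. There is a Lebesgue null set $\mathcal N$ such that, in every regular problem with $\theta^*\notin\mathcal N$,*
$$\liminf_n\mathbb P(\rho_n\le r_n)=0\qquad\text{whenever }r_n=o(n^{-a}).$$

*(b) The method given by $D_\alpha$, $\pi$ and $\mathcal Q_{\rm MFN}$, with $\alpha=1+d_s/(d\beta)$, is strongly consistent on $\mathcal L_{p,s}$. It has $\rho_n=O_P(n^{-a})$ in every regular problem.*

*Proof sketch.* Contraction at rate $n^{-a'}$ implies that balls of radius $n^{-a'}$ cost about $n^{1-2a'}$. Consistency then requires $(n^{1-2a'})^\beta n^{-a'd_s}\gtrsim1$, which means $a'\le a$. Part (b) combines Hölder's inequality with a strong law in a Lebesgue norm. See Appendices A.2–A.4. ∎

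The exponent has the form familiar from nonparametric estimation, with the number of moments beyond the first in the role of smoothness. It is always below $1/2$. Dependence on the sample size permits a strictly better exponent.

**Theorem 3 (Optimal rate for general methods).** *Let $p>1$.*

*(a) Suppose that a method is consistent on $\mathcal S_{p,s}$. There is a Lebesgue null set $\mathcal N$ such that, in every regular problem with $\theta^*\notin\mathcal N$,*
$$\liminf_n\mathbb P\big(q_n(B(\theta^*,r_n))\ge3/4\big)=0\qquad\text{whenever }r_n=o(n^{-\beta/d_s}).$$

*(b) Let $R_n=\mathrm{KL}(\cdot\|\pi)$ on the members of $\mathcal Q_{\rm MFN}$ with $\min_j\sigma_j\ge n^{-\beta/d_s}$, and $R_n=\infty$ elsewhere. This method is strongly consistent on $\mathcal L_{p,s}$. It has $\rho_n=O_P(n^{-\min\{1/2,\,\beta/d_s\}})$ in every regular problem.*

*Hence a method that is consistent on $\mathcal L_{p,s}$ and has $\rho_n=O_P(n^{-1/2})$ in all regular problems exists if and only if $p\ge(d+2)/(s+2)$.*

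*Proof sketch.* Now one knows only that the balls used at time $n$ cost $O(n)$, so consistency requires $n^\beta r_n^{d_s}\gtrsim1$. The floor enforces exactly this. See Appendices A.2–A.4. ∎

**Remark 5.** If $p>(d+2)/(s+2)$, the floor is eventually inactive in the normal location model, and the minimizer is the exact Bayesian posterior. Variance constraints are a classical remedy for mixture likelihoods (Hathaway, 1985). Here the floor applies to the posterior instead.

A normal law that gives mass $3/4$ to $B(\theta^*,r)$ has root mean squared radius at most $C_dr$. For normal families, Theorem 2 therefore also bounds contraction of posterior mass. For general families, the distinction is necessary.

**Proposition 1 (Contraction of mass).** *Let $p>1$ and $r_n=n^{-1/2}+(n/\log^2n)^{-\beta/d_s}$. There is a fixed method that is strongly consistent on $\mathcal L_{p,s}$ and satisfies, in every regular problem, $q_n(B(\theta^*,M_nr_n))\to1$ in probability whenever $M_n\to\infty$.*

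The method keeps a slowly vanishing fraction of the prior, and that fraction dominates $\rho_n$. See Appendix A.5.

## 5. Examples

The theorems give exact consistency thresholds for all divergences in Table 1 of Knoblauch (2019). Assign an index $\kappa$ to each as follows.

| Divergence | $\kappa$ | Consistent on $\mathcal L_{p,0}$ | Bound on $\rho_n$ |
|---|---|---|---|
| KL, Rényi of any order, $D_\alpha$ with $0<\alpha<1$ | $0$ | for no $p$ | $\sqrt{\log n/n}$ |
| $D_\alpha$ with $\alpha>1$ | $d(\alpha-1)$ | iff $p\ge\alpha/(\alpha-1)$ | $n^{-1/(2+\kappa)}$ |
| Reverse KL, Jeffreys, Fisher | $2$ | iff $p\ge1+d/2$ | $n^{-1/4}$ |

**Corollary 1 (Exact thresholds).** *With $\pi=N(0,I)$ and $\mathcal Q_{\rm MFN}$, each divergence above is consistent on $\mathcal L_{p,s}$, for $sp<d$, if and only if*
$$\kappa(p-1)+sp\ge d,$$
*and it is then strongly consistent. The last column holds as an $O_P$ bound in every regular problem. If $\kappa>0$, it cannot be improved to $o_P$ for $\theta^*$ outside a null set.*

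The slow contraction that Knoblauch (2019) observed for the reverse KL and Fisher divergences thus has a compensation. No fixed method that is consistent under $1+d/2$ moments improves on their rate, except on a null set.

## 6. Discussion

Below the Sobolev threshold, a GVI regularizer has two tasks: it quantifies uncertainty, and it keeps the posterior away from narrow accidental minima. The theorems give the exact exponents at which these tasks conflict. They also favour a simple design. Ordinary variational inference with a suitable variance floor has the same consistency guarantee as the optimal fixed divergence, and it contracts faster.

The lower bounds concern methods required to work on a whole class of losses. They do not restrict a method designed for one well-behaved loss. The boundary case $sp=d$ and dependent observations are not treated here.

## Appendix A. Details and Proofs

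Constants $c,C$ may change from line to line.

### A.1 Two basic bounds

**Lemma 1.** *In a regular problem, for every $q$,*
$$(1-\eta)n\mathcal E(q_n)+R_n(q_n)\le(1+\eta)n\mathcal E(q)+R_n(q)+2Z_n+1.\tag{1}$$
*Moreover, with probability tending to one, $\int|\theta|^2dq_n\le K$ and $R_n(q_n)\le Kn$. Here $K$ depends only on the method, the constants $c,C$ of Assumption 2 and an upper bound on $|\theta^*|$.*

*Proof.* Subtract $nL_n(\theta^*)$ from both sides of $G_n(q_n)\le G_n(q)+1$ and apply Assumption 2. For the second claim, take $q=q^\circ$ and $\eta=1/2$, and use $\mathbb P(Z_n\le n)\to1$. ∎

Call $m$ *$(n,K,r)$-cheap* if $|m|\le K$ and some $q$ satisfies
$$q(B(m,r))\ge\tfrac34,\qquad\int|\theta|^2dq\le K,\qquad R_n(q)\le Kn.\tag{2}$$
Let $A_n(K,r)$ be the closure of the set of such points.

**Lemma 2 (Few points are cheap).** *If a method is consistent on $\mathcal S_{p,s}$, then for every $K\ge1$ there are $C$ and $\bar n$ such that*
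$$\operatorname{vol}A_n(K,r)\le Cn^\beta r^{d_s}\qquad\text{for all }n\ge\bar n,\ 0<r\le1.$$

*Proof.* Suppose that the bound fails for some $K$, and put $H=6\{2K+(K+4)^2+3\}$.

**Choice of scales.** Take a maximal set of cheap points with pairwise distances greater than $4r$. If it has $M$ elements, then $\operatorname{vol}A_n(K,r)\le C_dMr^d$. Also $Mr^d\le C_{K,d}$, because the points lie in $B(0,K)$.

One can therefore choose recursively, starting from $n_0=1$, integers $n_k$, radii $r_k\le1$ and $(n_k,K,r_k)$-cheap points $m_{k1},\dots,m_{kM_k}$ with pairwise distances greater than $4r_k$, such that
$$M_k\ge4^kn_k^\beta r_k^{-sp},\qquad n_k\ge k4^kn_{k-1},\qquad\sqrt{n_k}\ge2^kH\sum_{l<k}n_lM_l.\tag{3}$$

**The loss.** Fix a smooth $\phi$ with $0\le\phi\le1$, equal to one on $B(0,1)$ and supported in $B(0,2)$. Put $\phi_{kj}(\theta)=\phi((\theta-m_{kj})/r_k)$. For each $k$ these functions have disjoint supports, all inside $B_0=B(0,K+2)$. Choose $|\theta^*|=K+3$.

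Let $J$ take each value $(k,j,\pm)$ with probability $k/(2n_kM_k)$, and call $k$ its *level*. These probabilities sum to at most $1/3$. Otherwise let $J=0$. Define
$$b_0=0,\qquad b_{(k,j,\pm)}=\pm Hn_k\phi_{kj}.$$

By disjointness and (3),
$$\sup_\theta\mathbb E|b_J(\theta)|^p\le H^p\sum_k\frac{kn_k^\beta}{M_k}\le H^p\sum_kk4^{-k}<\infty.$$
Scaling gives $\|\phi_{kj}\|^p_{W^{s,p}}\le Cr_k^{d-sp}$, so
$$\mathbb E\|b_J\|^p_{W^{s,p}}\le C\sum_kkn_k^\beta r_k^{d-sp}\le C\sum_kk4^{-k}M_kr_k^d<\infty.$$
By symmetry, $\mathbb Eb_J=0$ and $L(\theta)=\frac12|\theta-\theta^*|^2+\frac d2$. For $\Lambda\ge K+2$, the infimum in Assumption 1 equals $\frac12(\Lambda-|Y|)_+^2$, whose mean tends to infinity with $\Lambda$. The problem thus belongs to $\mathcal S_{p,s}$.

**A typical sample.** Consider the first $n=n_k$ observations. Let $V$ be the sum of their spikes $b_{J_i}$ of level $k$, and $U$ the sum of those of lower level. Four events are needed.

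1. Some label has level $k$ and a negative sign. This fails with probability at most $e^{-k/2}$.
2. No two labels of level $k$ share an index $j$. This fails with probability at most $k^2/M_k\le k^24^{-k}$.
3. No label has level above $k$. This fails with probability at most $n_k\sum_{l>k}l/n_l\le4^{-k}$.
4. $\|U\|_\infty\le n$. The signed count of each pair $(l,j)$ has mean absolute value at most $\sqrt n$, so $\mathbb E\|U\|_\infty\le H\sqrt n\sum_{l<k}n_lM_l$. By (3) and Markov's inequality, the event fails with probability at most $2^{-k}$.

By the Borel–Cantelli lemma and the strong law, almost surely all four events and $|\bar Y_n-\theta^*|\le1$ hold for all large $k$. Up to an additive constant, one then has
$$nL_n(\theta)=\tfrac n2|\theta-\bar Y_n|^2+V(\theta)+U(\theta).$$
Here $|V|\le Hn\mathbf 1_{B_0}$, and $V=-Hn$ on some ball $B(m_{kj},r_k)$.

**Inconsistency.** Let $q$ satisfy (2) for this ball. Then
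$$\int V\,dq\le-\tfrac34Hn+\tfrac14Hn,\qquad\tfrac12\int|\theta-\bar Y_n|^2dq\le K+(K+4)^2.$$
Omitting the additive constant,
$$-Hn\,q_n(B_0)-n\le G_n(q_n)\le G_n(q)+1\le n\{2K+(K+4)^2+2\}-\tfrac12Hn.$$
By the choice of $H$, this gives $q_{n_k}(B_0)\ge1/3$ for all large $k$, almost surely. The closed ball $B_0$ does not contain $\theta^*$, which contradicts consistency. ∎

### A.2 Lower bounds

**Proof of Theorem 1.** Suppose that a method is consistent on $\mathcal S_{1,s}$. Apply Lemma 1 to the normal location models with $|\theta^*|\le1$, obtaining one $K\ge1$ for all of them.

Fix $r\in(0,1]$. For each such $\theta^*$ and all large $n$, consistency and Lemma 1 show that $q_n$ satisfies (2) at $m=\theta^*$ with positive probability. Hence $B(0,1)\subset\liminf_nA_n(K,r)$. Fatou's lemma and Lemma 2, with $\beta=0$, give $\operatorname{vol}B(0,1)\le Cr^{d-s}$. This is false for small $r$. ∎

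**Proof of Theorem 3(a).** Let
$$\mathcal N=\bigcup_{K\in\mathbb N}\ \bigcap_{j\in\mathbb N}\ \liminf_nA_n\big(K,\,n^{-\beta/d_s}/j\big).$$
By Lemma 2 and Fatou's lemma, the set with indices $K,j$ has volume at most $C_Kj^{-d_s}$. So $\mathcal N$ is null.

Suppose that the limit inferior in the theorem is positive for some regular problem and some $r_n=o(n^{-\beta/d_s})$. By Lemma 1, there is a $K$ such that $\theta^*$ is $(n,K,r_n)$-cheap for all large $n$. Thus $\theta^*\in\mathcal N$. ∎

**Proof of Theorem 2(a).** Put $\gamma=1-2a=d_s/(2\beta+d_s)$, and define
$$W_n(m)=\inf_q\Big\{n\int|\theta-m|^2dq+R(q)\Big\},\qquad\mathcal N=\{m:W_n(m)=o(n^\gamma)\}.$$

**The set is null.** Fix $\Lambda\ge1$ and $\delta>0$, and let $t=\delta n^\gamma$. Suppose that $|m|\le\Lambda$ and $W_n(m)<t\le n$. Then some $q$ has $R(q)\le t$ and $\int|\theta-m|^2dq\le t/n$. By Markov's inequality,
$$m\in A_{\lceil t\rceil}\big(2\Lambda^2+2,\ 2\sqrt{t/n}\big).$$
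This step uses that $R$ does not depend on the sample size. For large $n$, Lemma 2 bounds the volume of this set by
$$Ct^\beta(t/n)^{d_s/2}=C\delta^{\beta+d_s/2},$$
where $C$ does not depend on $\delta$. Every point of $\mathcal N\cap B(0,\Lambda)$ lies in these sets for all large $n$. Fatou's lemma, followed by $\delta\to0$, shows that $\mathcal N$ is null.

**Fast contraction implies membership.** Consider a regular problem with $\liminf_n\mathbb P(\rho_n\le r_n)>0$ and $r_n=o(n^{-a})$. The numbers
$$w_n=\inf_q\{n\mathcal E(q)+R(q)\}$$
are deterministic, finite and nondecreasing.

Choose $\eta$ so that $\lambda=(1+\eta)/(1-\eta)<2^\gamma$. Then choose $z$ so that the event $\{\rho_n\le r_n,\ Z_n\le z\}$ has positive probability for all large $n$. On this event, (1) gives $n\mathcal E(q_n)+R(q_n)\le\lambda w_n+C$. Using $q_n$ as a candidate at sample size $2n$,
$$w_{2n}\le\{n\mathcal E(q_n)+R(q_n)\}+n\mathcal E(q_n)\le\lambda w_n+C+Cnr_n^2=\lambda w_n+o(n^\gamma).$$
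Thus $x_j=2^{-j\gamma}w_{2^j}$ satisfies $x_{j+1}\le\lambda2^{-\gamma}x_j+o(1)$, and $x_j\to0$. By monotonicity, $w_n=o(n^\gamma)$. Since $w_n\ge\min\{c,1\}W_n(\theta^*)$, it follows that $\theta^*\in\mathcal N$. ∎

### A.3 A criterion for consistency

Let $p>1$, and put
$$\alpha=1+\frac{d_s}{d\beta},\qquad v=\frac{\alpha}{\alpha-1}=1+\frac{d\beta}{d_s},\qquad u=\frac{dp}{d_s}.$$
Then $u-v=u/p-1\ge0$.

The Sobolev embedding theorem states that, on a ball $B$ and for $sp<d$, one has $\|f\|_{L^u(B)}\le C\|f\|_{W^{s,p}(B)}$. See Adams and Fournier (2003, Theorem 4.12) for integer $s$ and Di Nezza et al. (2012, Theorem 6.7) for $0<s<1$. The general case follows by composing the two.

The next lemma uses a truncation in the style of Fuk and Nagaev (1971).

**Lemma 3.** *For a problem in $\mathcal L_{p,s}$, let $\xi_i=L-\ell(\cdot,X_i)$ and $S_n=\sum_{i\le n}\xi_i$. For every ball $B$ and every $\epsilon>0$,*
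$$\frac1n\int_B(S_n-\epsilon n)_+^v\,d\theta\to0\qquad\text{almost surely}.$$

*Proof.* Norms are taken over $B$. Assumption 1 and the embedding give $\tau=\sup_B\mathbb E|\xi_1|^p<\infty$ and $\mathbb E\|\xi_1\|_u^p<\infty$. Put $t=\delta n$, with $\delta$ chosen below, and define
$$T_n=\sum_{i\le n}\xi_i\mathbf 1\{|\xi_i|\le t\},\qquad\Xi_n=\sum_{i\le n}|\xi_i|\mathbf 1\{|\xi_i|>t\},\qquad N_n=\sum_{i\le n}\mathbf 1\{|\xi_i|>t\}.$$
For any integer $h\ge1$,
$$(S_n-\epsilon n)_+\le(T_n-\epsilon n)_++\Xi_n\mathbf 1\{N_n>h\}+\Xi_n\mathbf 1\{N_n\le h\}.$$
The three terms are treated in turn.

**Small summands.** Let $\bar p=\min\{p,2\}$ and $\lambda=(\bar p-1)(\log n)/t$, for $n\ge2$. For $|y|\le t$ one has $e^{\lambda y}\le1+\lambda y+y^2e^{\lambda t}/t^2$. Since $\mathbb E\xi_1=0$,
$$\log\mathbb Ee^{\lambda T_n}\le n\lambda\tau t^{1-p}+n\,\mathbb E|\xi_1|^{\bar p}\,t^{-\bar p}n^{\bar p-1}\le C$$
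uniformly in $n$ and $\theta\in B$. The inequality $y_+^v\le(v/\lambda)^ve^{\lambda y}$ now yields
$$\mathbb E(T_n-\epsilon n)_+^v\le Cn^{v-(\bar p-1)\epsilon/\delta}.$$
Choose $\delta$ so that the exponent is at most $-2$. Then $\|(T_n-\epsilon n)_+\|_v\to0$ almost surely.

**Many large summands.** Let $N_n^{(i)}$ be the count with observation $i$ omitted. It is independent of $X_i$, and $N_n>h$ implies $N_n^{(i)}\ge h$. Uniformly on $B$,
$$\mathbb P(N_n^{(i)}\ge h)\le(n\tau t^{-p})^h=Cn^{-h\beta}.$$
Minkowski's inequality, followed by Jensen's inequality conditionally on $X_i$, gives
$$\mathbb E\|\Xi_n\mathbf 1\{N_n>h\}\|_v\le\sum_{i\le n}\mathbb E\|\xi_i\mathbf 1\{N_n^{(i)}\ge h\}\|_v\le Cn^{1-h\beta/v}\,\mathbb E\|\xi_1\|_v.$$
The last expectation is finite because $v\le u$. Fix $h$ large enough to make the bound summable. This term then also tends to zero almost surely.

**Few large summands.** For $A>0$, let $V_i=\|\xi_i\mathbf 1\{|\xi_i|>A\}\|_u^p$. Once $t\ge A$,
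$$\frac1n\int_B\Xi_n^v\mathbf 1\{N_n\le h\}\,d\theta\le\frac{h^{v-1}t^{v-u}}n\sum_{i\le n}V_i^{u/p}\le h^{v-1}\delta^{v-u}\Big(\frac1n\sum_{i\le n}V_i\Big)^{u/p}.$$
The last step uses $u/p\ge1$ and $u-v=u/p-1$. By the strong law, the limit superior is at most $C(\mathbb EV_1)^{u/p}$. This tends to zero as $A\to\infty$ by dominated convergence. ∎

**Lemma 4.** *A method is strongly consistent on $\mathcal L_{p,s}$ if both of the following hold.*

*(i) For some $C$ and all $n$, every $q$ with $R_n(q)<\infty$ has a density satisfying $\int q^\alpha\le C\{n+R_n(q)\}$.*

*(ii) For every $m$ there are $q^{(k)}$ converging weakly to $\delta_m$, with each polynomial moment bounded in $k$, such that $R_n(q^{(k)})=o(n)$ for each $k$.*

*Proof.* Write $L^*=L(\theta^*)$ and take $m=\theta^*$ in (ii). Continuity and polynomial growth of $L$ give $\int L\,dq^{(k)}\to L^*$. Comparing $q_n$ with each $q^{(k)}$ and applying the strong law,
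$$\limsup_nG_n(q_n)/n\le L^*\qquad\text{almost surely}.\tag{4}$$

Let $B=B(0,\Lambda)$, with $\Lambda$ from Assumption 1. For some $c_0>0$, almost surely $L_n\ge L^*+c_0$ outside $B$ for all large $n$. Put $\psi=L-L^*$ on $B$ and $\psi=c_0$ elsewhere. This function is nonnegative and bounded away from zero outside every neighbourhood of $\theta^*$.

With $g_n=n^{-1}(S_n-\epsilon n)_+\mathbf 1_B$, one eventually has $L_n-L^*\ge\psi-\epsilon-g_n$. Following Alquier and Guedj (2018), apply Hölder's inequality. By (i),
$$\int g_n\,dq_n\le\epsilon_n\{1+R_n(q_n)/n\},\qquad\epsilon_n=(Cn)^{1/\alpha}\|g_n\|_v.$$
Lemma 3 states exactly that $\epsilon_n\to0$ almost surely. Hence, eventually,
$$G_n(q_n)/n-L^*\ge\int\psi\,dq_n-\epsilon-\epsilon_n.$$
Combining this with (4) and letting $\epsilon\to0$ along a sequence gives $\int\psi\,dq_n\to0$ almost surely. ∎

### A.4 The mean field normal family

For $q\in\mathcal Q_{\rm MFN}$ and $\kappa>0$,
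$$\int q^{1+\kappa/d}=C\prod_j\sigma_j^{-\kappa/d}.\tag{5}$$

**Proof of Corollary 1 and Theorem 2(b).** The first step is to show that each divergence with $\kappa>0$ satisfies
$$\int q^{1+\kappa/d}\le C\{1+D(q\|\pi)\},\qquad D(N(m,\sigma^2I)\|\pi)\le C_m\sigma^{-\kappa}\ \text{ for small }\sigma.\tag{6}$$

For $D_\alpha$ with any $\alpha>1$, the first bound follows from boundedness of $\pi$. For the second, write $\int q^\alpha\pi^{1-\alpha}\le\|q\|_\infty^{\alpha-1}\int\pi^{1-\alpha}dq$. The last integral stays bounded as $\sigma\to0$.

For the reverse KL and Fisher divergences,
$$\mathrm{KL}(\pi\|q)=\sum_j\Big\{\log\sigma_j+\frac{1+m_j^2}{2\sigma_j^2}-\frac12\Big\}\ge\frac14\sum_j\sigma_j^{-2}-d,$$
$$\int\Big|\nabla\log\frac q\pi\Big|^2dq=\sum_j\{m_j^2+(\sigma_j-\sigma_j^{-1})^2\}\ge\sum_j\sigma_j^{-2}-2d.$$
Equation (5) and the bound $\prod_j\sigma_j^{-2/d}\le d^{-1}\sum_j\sigma_j^{-2}$ give (6). The Jeffreys divergence adds
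$$\mathrm{KL}(q\|\pi)=\tfrac12\Big(|m|^2+\sum_j\sigma_j^2-d\Big)-\sum_j\log\sigma_j\tag{7}$$
to the reverse KL divergence, which preserves both bounds.

For the divergences with $\kappa=0$, one has $D(N(m,\sigma^2I)\|\pi)=O(\log(1/\sigma))$. For KL, this is (7). Rényi divergences of order below one are at most KL, and those of order $\alpha>1$ equal $(\alpha-1)^{-1}\log\{1+\alpha(\alpha-1)D_\alpha\}$. Finally, $D_\alpha$ is bounded for $0<\alpha<1$.

**Rates.** Use (1) with $q=N(\theta^*,\sigma^2I)$. For $\kappa>0$, this gives $\rho_n^2=O_P(\sigma^2+\sigma^{-\kappa}/n)$, and one takes $\sigma=n^{-1/(2+\kappa)}$. For $\kappa=0$, take $\sigma=n^{-1/2}$.

**Sufficiency.** If $\kappa\beta\ge d_s$, then $p>1$ and the exponent $\alpha$ of Appendix A.3 is at most $1+\kappa/d$. Since $q^\alpha\le q+q^{1+\kappa/d}$, condition (i) of Lemma 4 follows from (6). Condition (ii) holds with shrinking normals. The case $\kappa=d_s/\beta$, for which $1/(2+\kappa)=a$, proves Theorem 2(b).

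**Necessity.** For $p=1$, use Theorem 1. If $p>1$ and $\kappa\beta<d_s$, the rate just proved is polynomially faster than $n^{-a}$. Theorem 2(a) then excludes consistency.

For $\kappa>0$, sharpness of the rate follows from Theorem 2(a) with $s=0$ and $p=1+d/\kappa$. ∎

**Proof of Theorem 3(b).** Take $\kappa=d_s/\beta$ in (5). The floor gives $\int q^\alpha\le Cn$, which is condition (i) of Lemma 4. Every fixed normal in $\mathcal Q_{\rm MFN}$ eventually satisfies the floor, so (ii) holds too.

For the rate, let $\sigma=n^{-\min\{1/2,\beta/d_s\}}$, and let $\sigma_j$ be the standard deviations of $q_n$. Apply (1) with $\eta=1/2$ and $q=N(\theta^*,\sigma^2I)$. By (7),
$$\tfrac c2n\rho_n^2\le Cn\sigma^2+O_P(1)+\sum_j\log(\sigma_j/\sigma).$$
Now $\log(\sigma_j/\sigma)\le\log(\sqrt n\sigma_j)\le\frac c4n\sigma_j^2+C$ and $\sum_j\sigma_j^2\le\rho_n^2$. Hence $\rho_n=O_P(\sigma)$.

The final assertion of Theorem 3 follows from (a) and (b), because $\beta/d_s\ge1/2$ is equivalent to $p\ge(d+2)/(s+2)$. ∎

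### A.5 Contraction of mass

**Proof of Proposition 1.** For integers $k\ge2$ and $m\in\mathbb R^d$, let $\sigma_k=2^{-k\beta/d_s}$ and
$$q_{k,m}=(1-1/k)N(m,\sigma_k^2I)+\pi/k,\qquad R(q_{k,m})=2^k.$$
Put $R=\infty$ elsewhere. By (5), $\int q_{k,m}^\alpha\le C2^k$, and $q_{k,m}$ converges weakly to $\delta_m$ with bounded moments. Lemma 4 gives strong consistency.

In a regular problem, take $\eta=1/2$ and work on $\{Z_n\le z\}$. Constants may depend on $z$. Write $q_n=q_{k,m}$. Comparing with $q_{j,\theta^*}$ in (1), for arbitrarily large fixed $j$, shows that $\mathcal E(q_n)\to0$ uniformly on this event. As $\mathcal E(q_n)\ge\mathcal E(\pi)/k$, also $k\to\infty$ uniformly.

Assumption 2 gives $\int\Delta_n\,d\pi\ge cn-z$ and
$$cn|m-\theta^*|^2-z\le\int\Delta_n\,dN(m,\sigma^2I)\le Cn(|m-\theta^*|^2+\sigma^2)+z.$$
Comparing $G_n(q_n)$ with $G_n(q_{k,\theta^*})$ and with $G_n(q_{k+1,\theta^*})$ therefore yields
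$$|m-\theta^*|^2\le C(\sigma_k^2+1/n),\qquad\frac{cn-z}{k(k+1)}\le2^k+Cn\sigma_k^2+2z+1.$$
Since $k^2\sigma_k^2\to0$, the second inequality implies $2^k\ge cn/k^2$ for large $n$, and hence $2^k\ge cn/\log^2n$. Thus $\sigma_k+|m-\theta^*|\le Cr_n$. The prior component has mass $1/k\to0$, and letting $z\to\infty$ completes the proof. ∎
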